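\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}

\def\Rset{{\mathbb R}}
\def\Zset{{\mathbb Z}}
\def\Tset{{\mathbb T}}
\def\Bset{{\mathcal B}}

\numberwithin{equation}{section}

\begin{document}

\title{Dolph's Theorem Fails for the String\\ Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $u_{tt}-u_{xx}=g(u)+h(x,t)$ with Dirichlet conditions on
$(0,\pi)$ and period $2\pi$ in time. For every real $\mu$ outside the
spectrum of the wave operator, we construct a smooth Lipschitz function $g$,
with $g(u)-\mu u$ bounded, and an unbounded forcing term $h$, lying in every
$L^q$ with $q<\infty$, for which there is no weak solution. Hence the range
of the semilinear wave operator, which is dense by theorems of Willem and
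Hofer, need not be the whole of $L^2$. If the nonlinearity may depend on
$(x,t)$, all the data can be taken smooth.
\end{abstract}

\maketitle

\bigskip

A minimax argument produces approximate critical points, and more information
is needed to turn them into exact ones. When compactness is lacking, it may
come from the shape of the functional along a subspace $V$. In the work of
Jabri and Moussaoui \cite{JM} and of Jabri \cite{J}, which develops a method
of Dolph \cite{Dolph}, this information is concavity or quasi-concavity along
$V$, or a continuous selection of the maximizers. The last theorem of \cite{J}
allows $V$ to have infinite dimension. One would like to know whether
hypotheses of this kind answer to a real obstruction in differential
equations, or only to a limitation of the proofs.

The classical test case is the forced string
$$
(\mathcal P)\qquad\left\{
\begin{array}{l}
\Box u:=u_{tt}-u_{xx}=g(u)+h(x,t),\qquad 0<x<\pi,\\
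u(0,t)=u(\pi,t)=0,\qquad u(x,t+2\pi)=u(x,t).
\end{array}\right.
$$
We put $\Omega=(0,\pi)\times(\Rset/2\pi\Zset)$. The spectrum of $\Box$ is
$\sigma(\Box)=\{j^2-k^2;\ j\ge1,\ k\ge0\}$, and its kernel $V$ has infinite
dimension. Suppose that $g$ is Lipschitz and that $g(u)-\mu u$ is bounded for
some $\mu\notin\sigma(\Box)$. If $g$ is monotone, the action is concave or
convex along $V$, and $(\mathcal P)$ is solvable for all $h\in L^2(\Omega)$
\cite{BN1,BN2,MW}. If $g$ is not monotone, Willem \cite{Willem} and Hofer
\cite{Hofer} proved in 1981--82 that it is solvable for a dense set of $h$.
To our knowledge, it has remained undecided whether this set is always the
whole space. We show that it is not.

\begin{thm}\label{thm1}
Let $\mu\in\Rset\setminus\sigma(\Box)$ and $\varepsilon>0$. There exist
$g\in C^\infty(\Rset)$ and $h\in\bigcap_{q<\infty}L^q(\Omega)$ such that:\\
\textup{(i)} $|g(u)-\mu u|\le\varepsilon$ for all $u$, and each of the
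derivatives $g',g'',\dots$ is bounded.\\
\textup{(ii)} $g'(u)/\mu\ge-\varepsilon$ for all $u$.\\
\textup{(iii)} $(\mathcal P)$ has no weak solution, even in $L^1(\Omega)$.\\
\textup{(iv)} There are $h_n$ with $\|h_n-h\|_\infty\to0$ such that
$(\mathcal P)$, with $h_n$ in place of $h$, has a weak solution in
$L^2(\Omega)$.
\end{thm}

With $0$ in place of $-\varepsilon$ in (ii), a solution would exist. So, in
every spectral gap, an arbitrarily small loss of monotonicity can destroy
solvability.

The function $h$ of Theorem~\ref{thm1} is unbounded and discontinuous. In
Theorem~\ref{thm-smooth} we obtain nonexistence with smooth data and a
nonlinearity $f(x,t,u)$ equal to $\mu u$ for $|u|\ge\varepsilon$. We do not
decide the case in which $g$ depends only on $u$ and, at the same time, $h$ is
bounded.

Section~1 reviews earlier work and explains the construction. Section~2
collects the linear facts that we use. Sections~3, 4 and~5 supply the three
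ingredients: a model equation, a sequence of functionals, and a family of
exact solutions. They are put together in Section~6.

\section{The Origins of the Problem}

In 1949, Dolph \cite{Dolph} solved the Dirichlet problem for
$-\Delta u=f(x,u)$ when $f(x,u)/u$ stays, for large $|u|$, in a compact
interval free of eigenvalues. No monotonicity is needed there, because the
resolvent is compact.

For the string the resolvent is not compact. Since the work of Rabinowitz
\cite{Rab}, monotonicity has been the standard means of controlling the
component in $V$. Under that hypothesis, Dolph's theorem was carried over to
$(\mathcal P)$ by Brezis and Nirenberg and by Mawhin and his collaborators;
see \cite{BN1,BN2,MW} and the survey \cite{Mawhin}.

Apart from the density theorems, the results without monotonicity concern
special data. Coron \cite{Coron} imposed a symmetry that removes the kernel.
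Berti and Biasco \cite{BB} treated small nonlinearities with a particular
structure. Caicedo, Castro, Duque and Sanju\'an obtained solutions for several
classes of forcing terms \cite{CCD,CCDS2}, and reviewed the subject in
\cite{CCDS}. The closest negative result is due to Caicedo and Castro
\cite{CC}, who found a nonresonant periodic problem with smooth data that has
no \emph{continuous} solution. Excluding all weak solutions is a different
matter, since functions in $V$ may jump across any number of characteristics.

Our construction runs as follows. An arbitrary bounded profile $p$, carried by
a thin bundle of characteristics, generates an exact solution $U[p]$ of a
reference equation. On each of a sequence of small rectangles, $U[p]$ is
constant, and its value approximates a multiple of a prescribed nonlinear
functional $D_n(p)$. A very weak additional force is switched on when this
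value is positive. The $D_n$ are designed so that every $p$ switches on some
of these forces, and so that these forces can never balance. Approximate
solutions survive by oscillating faster and faster. Finally, we add a step
function from $V$ that makes each rectangle see its own portion of the graph
of a single function $g$.

Three ideas are borrowed. The exact solutions come from Liouville's formula
\cite{Liouville} for $u_{rs}=e^u$. We compute a quantity, use it, and then
undo the computation, as in Bennett's reversible machines \cite{Bennett}.
Games with a continuum of players that have no pure equilibrium, as in Khan,
Rath and Sun \cite{KRS}, suggested looking for an obstruction made of
oscillations.

\section{Some Elements of the Linear Theory}

\begin{defn}
Let $u,F\in L^1(\Omega)$. We call $u$ a weak solution of $\Box u=F$ if
$\int u\,\Box\varphi=\int F\varphi$ for all $\varphi\in C^2(\overline\Omega)$
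that vanish at $x=0$ and $x=\pi$.
\end{defn}

For $u,F\in L^2$, this means that $\Box u=F$ for the self-adjoint operator
with eigenfunctions $e^{ikt}\sin jx$ and eigenvalues $j^2-k^2$.

Let $\Tset=\Rset/\Zset$. The coordinates $r=(t+x)/2\pi$, $s=(t-x)/2\pi$
identify $\Omega$ with $\Tset^2$ minus its diagonal. The two sides of the
diagonal correspond to $x=0$ and $x=\pi$. We represent $\Tset^2$ by the square
$[0,1]^2$, with the measure $dr\,ds$, and we put
$$
A=\pi^2\Box=\partial_r\partial_s,\qquad
\langle F\rangle(r)=\int_0^1\big(F(r,s)-F(s,r)\big)\,ds .
$$
It suffices to prove our theorems with $A$ in place of $\Box$. From now on
$\mu\notin\sigma(A)$ is fixed; in particular $\mu\ne0$. The letter $C$, and the
symbol $O$ in Section~3, involve constants that depend only on $\mu$. We need
three facts.

\smallskip\noindent
a) The kernel $V$ consists of the functions $\zeta(r)-\zeta(s)$ with
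$\zeta\in L^2(\Tset)$. The orthogonal projection of $F$ on $V$ is given by
$\zeta=\frac12\langle F\rangle$. Hence every $u\in D(A)$ satisfies the
\emph{balance law} $\langle Au\rangle=0$.

\smallskip\noindent
b) If $z\in L^1$ is a weak solution of $(A-\mu)z=F$ with $F\in L^2$, then
$z\in D(A)$ and
\begin{equation}\label{res}
z=\zeta(r)-\zeta(s)+w,\qquad \zeta=-\frac{\langle F\rangle}{2\mu},\qquad
\|w\|_\infty\le C\|F\|_2 .
\end{equation}
To see this, expand in eigenfunctions. They are uniformly bounded, and
$\sum_{|k|\ne j}(j^2-k^2)^{-2}<\infty$. In particular
$\|z\|_\infty\le C\|F\|_\infty$.

\smallskip\noindent
c) Let $W$ be Lipschitz on $\Tset^2$ and vanish on the diagonal. Suppose that,
for almost every $r$, the function $s\mapsto\partial_rW(r,s)$ is absolutely
continuous on $(r-1,r)$, with derivative $F(r,s)$, where $F\in L^\infty$. Then
$W\in D(A)$ and $AW=F$. Indeed, two integrations by parts give
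$\int W\varphi_{rs}=-\int W_r\varphi_s=\int F\varphi$.

\section{A Model Equation}

Let $\ell$ be the reciprocal of a large integer, and put
$$
E=(0,\ell),\qquad S=(\ell,2\ell),\qquad R=(2\ell,1).
$$
Let $E_0$ and $S_0$ be the middle thirds of $E$ and $S$. We carry out two
versions of the construction at once.

In the \emph{step version}, $\psi_E,\psi_S,\psi_R$ are the indicator functions
of $E,S,R$. We cut $R$ into intervals $R_i$ of length $\ell$ and put
$\Delta=\bigcup_iR_i\times R_i$.

In the \emph{smooth version}, $\psi_E,\psi_S,\psi_R$ are smooth functions with
values in $[0,1]$ and compact support in $E,S,R$. Each equals $1$ at the points
of its interval at distance at least $\ell/3$ from the ends. We put
$\Delta=\varnothing$.

Fix an even smooth function $\chi$, nonincreasing on $[0,\infty)$, equal to
$1$ on $[0,7]$ and to $0$ on $[8,\infty)$. Set
$$
\chi_*(u)=\chi(u/3),\qquad \beta(u)=(1-\chi(u))u,\qquad
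\beta_*(u)=(1-\chi_*(u))u,
$$
and
\begin{align*}
\kappa(r,s)&=(1-\mathbf 1_\Delta)
 \big[(1-\psi_S(r))\psi_R(s)+\psi_R(r)\psi_S(s)\big],\\
f_0(r,s,u)&=\kappa u+\psi_E(r)\psi_R(s)(\beta(u)-u)+(1-\kappa)\beta_*(u).
\end{align*}
We have $0\le\kappa\le1$, and $\kappa=\psi_R(s)$ for $r\in E$. So $f_0$ is a
convex combination of $u$, $\beta(u)$ and $\beta_*(u)$. It is odd,
nondecreasing and uniformly Lipschitz in $u$, and it equals $u$ for
$|u|\ge24$.

Put $m=(1-\mathbf 1_E(r))\kappa$ and
$\beta_r(u)=\psi_E(r)\beta(u)+(1-\psi_E(r))u$. Then
\begin{equation}\label{f0}
f_0(r,s,u)=m(r,s)u+\mathbf 1_E(r)\psi_R(s)\beta_r(u)\qquad\text{for }|u|\le21 .
\end{equation}
The function $m$ vanishes if $r\in E$, if $s\in E$, or if $r,s\in S$. It equals
$1$ outside a set of measure $O(\ell)$. For small $\ell$,
\begin{equation}\label{pin}
\int_0^1\big(m(r,s)+m(s,r)\big)\,ds\ge\tfrac12\qquad\text{for }r\notin E.
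\end{equation}

The model equation is
$$
(\mathcal M)\qquad
Au=\mu f_0(r,s,u)+\Gamma(r,s,u)+\mu\Theta(r,s,u)+h_0(r,s).
$$
The functions $\Gamma,\Theta,h_0$ are measurable, $\Gamma$ and $\Theta$ are
smooth in $u$, and
\begin{equation}\label{hyp}
\begin{array}{c}
|\Gamma|,\ |\Gamma_u|,\ |\Gamma_{uu}|,\ |h_0|\le1,\qquad 0\le\Theta\le1,\\[2pt]
\Gamma=h_0=0\text{ outside }(E\cup S)^2,\qquad \Theta=0\text{ outside }S^2.
\end{array}
\end{equation}
We write $\Gamma(u)$ for $\Gamma(r,s,u(r,s))$, and similarly for the other
terms.

\begin{lem}\label{lem-est}
There are $\ell$ and $C_0$, depending only on $\mu$, with the following
property. Assume \eqref{hyp}, let $u\in L^2$ solve $(\mathcal M)$, and put
$$
p(r)=\frac1{|R|}\int_Ru(r,s)\,ds,\qquad r\in E.
$$
\textup{(i)} We have $|u|\le17$ and $|p|\le9$. Also $|u-p(r)|\le1$ on
$E\times R$.\\
\textup{(ii)} If $U\in D(A)\cap L^\infty$ satisfies
\begin{equation}\label{ref}
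AU=\Gamma(U)+h_0,\qquad mU=0,\qquad U=p(r)\text{ on }E\times R,
\end{equation}
then $\|u-U\|_q\le C_0\|\Theta(u)\|_q$ for $q=2$ and $q=\infty$.
\end{lem}

\begin{proof}
(i) The function $(A-\mu)u$ is bounded by $C$ and vanishes where $m=1$. By
\eqref{res}, $u=\zeta(r)-\zeta(s)+w$ with
$\|\zeta\|_2+\|w\|_\infty\le C\sqrt\ell$. The balance law and \eqref{hyp} give
$\langle f_0(u)\rangle=O(\ell)$. Since $f_0$ is odd and Lipschitz in $u$, it
follows that
$$
\int_0^1\big(f_0(r,s,\zeta(r))+f_0(s,r,\zeta(r))\big)\,ds=O(\sqrt\ell)
\qquad\text{for a.e. }r .
$$
Both terms of the integrand have the sign of $\zeta(r)$. As $|f_0|\ge m|u|$,
\eqref{pin} gives $\zeta=O(\sqrt\ell)$ outside $E$. For $r\in E$ we have
$|f_0|\ge\psi_R(s)|\beta(u)|$, so $\beta(\zeta)=O(\sqrt\ell)$ on $E$. Thus
$|\zeta|\le8$ when $\ell$ is small, and (i) follows.

(ii) Put $z=u-U$, $e=\Theta(u)$ and
$e_0=\mathbf 1_E(r)\psi_R(s)\beta_r(u)$. By (i) and \eqref{f0},
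\begin{equation}\label{z}
Az=\mu(mz+e_0+e)+\Gamma(u)-\Gamma(U).
\end{equation}
Write $z=\zeta(r)-\zeta(s)+w$ as in \eqref{res}, with a new $\zeta$, to which
we add a constant so that $\int_R\zeta=0$. Then
$$
N:=\|\zeta\|_2+\|w\|_\infty\le C\|(A-\mu)z\|_2 .
$$

Let $r\in E$. We have $\int_Rz(r,s)\,ds=0$, so $|\zeta(r)|\le N$. The balance
law for \eqref{z} at $r$ gives $\int e_0(r,s)\,ds=O(N)$. For $s\in R$,
$$
|\beta_r(u(r,s))-\beta_r(p(r))|\le C|z(r,s)|\le C(N+|\zeta(s)|).
$$
Integrating against $\psi_R$, we get $\beta_r(p(r))=O(N)$. Therefore
\begin{equation}\label{e0}
|e_0(r,s)|\le C\,\mathbf 1_E(r)\,(N+|\zeta(s)|).
\end{equation}

Now let $r\notin E$. Then
$$
\langle mz\rangle(r)=\zeta(r)\int_0^1\big(m(r,s)+m(s,r)\big)\,ds+O(N).
$$
By \eqref{e0} and \eqref{hyp}, both $\langle e_0\rangle(r)$ and
$\langle\Gamma(u)-\Gamma(U)\rangle(r)$ are $O(\ell|\zeta(r)|+N)$. For small
$\ell$, the balance law and \eqref{pin} give
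\begin{equation}\label{point}
|\zeta(r)|\le C\big(N+|\langle e\rangle(r)|\big).
\end{equation}
This bound therefore holds almost everywhere on $\Tset$.

By \eqref{z} and \eqref{e0}, the function $(A-\mu)z-\mu e$ is bounded by
$C(N+|\zeta(r)|+|\zeta(s)|)$, and it vanishes where $m=1$. With \eqref{point},
this yields $N\le C\sqrt\ell\,N+C\|e\|_2$. So $N\le C\|e\|_2$ for small
$\ell$. Using \eqref{point} once more, we obtain both estimates.
\end{proof}

We fix $\ell$ and $C_0$ for the rest of the paper.

\section{A Sequence of Tests That No Function Passes}

Let $\Bset=\{p\in L^\infty(E);\ \|p\|_\infty\le9\}$. For a functional $D$ of
class $C^1$ near $\Bset$, put
$$
\|D\|_\Bset=\sup_{p\in\Bset}\big(|D(p)|+\|D'(p)\|\big),
$$
where $\|D'(p)\|$ is the norm dual to that of $L^\infty(E)$.

\begin{defn}
A \emph{moment} is a functional $p\mapsto\int\phi\,e^{kp}$, where
$\phi\in C_c^\infty(E_0)$ and $k$ is a positive integer. A function
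$X\in L^\infty(E)$ is \emph{admissible} at $p$ if $|X|\le1$, $X=0$ outside
$E_0$, and $Xp\le0$ wherever $|p|\ge6$.
\end{defn}

\begin{lem}\label{lem-test}
Let $\sigma_n=4^{-n-2}$. There are smooth functionals $D_n$ on $L^\infty(E)$,
$n\ge1$, and a decreasing sequence $\tau_n\in(0,\sigma_n/2]$ with the
following properties.\\
\textup{(i)} If $p\in\Bset$ and $D_n(p)\ge-\sigma_n$, then
$D_{n+1}(p)\ge\sigma_{n+1}$.\\
\textup{(ii)} If $p\in\Bset$ and $D_n(p)\ge-\sigma_n$, there is $X$,
admissible at $p$, with $D_n'(p)X\le-\tau_n$ and $D_{n+1}'(p)X\le-\tau_n$.\\
\textup{(iii)} For each $p\in\Bset$, we have $D_n(p)\ge\sigma_n$ for all large
$n$.\\
\textup{(iv)} For each $n$, there is $p_n$, vanishing outside $E_0$, with
$|p_n|\le4$ and $D_j(p_n)<-\sigma_j$ for all $j\le n$.\\
\textup{(v)} Each $D_n$ is a limit, for $\|\cdot\|_\Bset$, of polynomials in
finitely many moments.
\end{lem}

\begin{proof}
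Choose three smooth functions. The function $\gamma$ has compact support in
$(-1,1)$, takes values in $[0,1]$, and has $\gamma(0)=1$. The function
$\theta$ is convex, vanishes on $(-\infty,\frac34]$, is positive on
$(\frac34,\infty)$, and is normalized by $\int\theta(\gamma(y))\,dy=1$. The
function $T$ is positive, with $T'>0$ on $(-\infty,5)$, $T(4)\le\frac1{10}$,
and $T=1$ on $[5,\infty)$.

Let $J$ be a dyadic subinterval of $E_0$, with left half $J'$ and right half
$J''$. Define
\begin{gather*}
\rho_J(y)=\theta\Big(\frac1{|J|}\int_J\gamma(p(r)-y)\,dr\Big),\qquad
K(J)=\int\rho_J(y)\,dy,\\
Y(J)=\iint T(y'-y'')\,\rho_{J'}(y')\rho_{J''}(y'')\,dy'dy''.
\end{gather*}
Thus $K$ measures how concentrated the values of $p$ are, and $Y$ measures
whether they are higher on $J'$ than on $J''$. Let $K_n$ be the average of
$K(J)$ over the $2^n$ intervals of generation $n$. Let $Y_n$ be the average of
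$Y(J)$ over those of generation $n-1$. Put
$$
D_n=K_n-\tfrac9{10}-2\sigma_n-\sigma_n^{\,2-4Y_n}.
$$
The power $\sigma_n^{2-4Y}$ increases with $Y$. It equals $\sigma_n$ at
$Y=\frac14$ and $1$ at $Y=\frac12$.

By Jensen's inequality, $0\le K(J)\le1$ and $K_n\le K_{n+1}$. Also
$0\le Y(J)\le1$. Call $y$ a \emph{level} of $J$ if $\rho_J(y)>0$. In that case
$|p-y|<1$ on more than three quarters of $J$, hence on more than half of each
of $J'$ and $J''$. Consequently,
\begin{equation}\label{level}
\text{a level of $J$ and a level of $J$, $J'$ or $J''$ differ by less than $2$.}
\end{equation}
So $K(J)>0$ implies $Y(J)\le\frac1{10}$, and therefore
\begin{equation}\label{KY}
K_n+Y_{n+1}\le\tfrac{11}{10}.
\end{equation}

(i) If $D_n\ge-\sigma_n$, then $K_{n+1}\ge K_n\ge\frac9{10}+\sigma_n$. By
\eqref{KY}, $Y_{n+1}\le\frac15$. Hence
$D_{n+1}\ge\sigma_n-3\sigma_{n+1}=\sigma_{n+1}$.

(ii) Here $K_n\ge\frac9{10}$ and $Y_n<\frac12$. Since
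$K(J')K(J'')\ge K(J')+K(J'')-1$, the average of $K(J')K(J'')$ over generation
$n-1$ is at least $\frac45$. So some $J$ of that generation satisfies
$$
\iint\big(1-T(y'-y'')\big)\rho_{J'}(y')\rho_{J''}(y'')\,dy'dy''\ge\tfrac3{10}.
$$
All levels lie in $[-10,10]$, and there is $c>0$ such that
$T'\ge c(\frac9{10}-T)$ on $[-20,20]$. Thus
\begin{equation}\label{gain}
\iint T'(y'-y'')\rho_{J'}(y')\rho_{J''}(y'')\,dy'dy''\ge c/5.
\end{equation}
In particular $J'$ and $J''$ have levels $y_1$ and $y_2$ with $y_1-y_2<5$. So
$y_1<\frac52$ or $y_2>-\frac52$.

If $y_1<\frac52$, let $X_n$ be the indicator function of
$\{r\in J';\ |p(r)-y_1|<3\}$. It is admissible. Let $G$ be $J'$ or one of its
halves. By \eqref{level}, if $y$ is a level of $G$, $r\in G$ and
$\gamma'(p(r)-y)\ne0$, then $X_n(r)=1$. At any other $y$, the factor $\theta'$
vanishes. It follows that the derivative of $\rho_G$ with respect to $p$, in
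the direction $X_n$, is $-\partial_y\rho_G$. In other words, the three
functions $\rho_G$ are translated to first order, at the same speed. Hence
$K_n$, $K_{n+1}$ and $Y_{n+1}$ have derivative zero in this direction. The
derivative of $Y_n$ is $2^{1-n}$ times the integral in \eqref{gain}.

Otherwise $y_2>-\frac52$. We then take for $X_n$ minus the indicator function
of $\{r\in J'';\ |p(r)-y_2|<3\}$, and reach the same conclusions. In both
cases,
$$
D_n'(p)X_n\le-\tau_n',\qquad D_{n+1}'(p)X_n=0,
$$
with $\tau_n'>0$ independent of $p$. By (i), the same argument provides
$X_{n+1}$. Since $D_n'$ is bounded on $\Bset$, the admissible function
$X=(1-\lambda)X_n+\lambda X_{n+1}$ satisfies (ii), for some small $\lambda>0$
and $\tau_n>0$ depending only on $n$. We may decrease the $\tau_n$ as required
in the statement.

(iii) Let $r$ be a Lebesgue point of $p$. As the dyadic interval $J\ni r$
shrinks, $\rho_J(y)\to\theta(\gamma(p(r)-y))$ uniformly in $y$, so $K(J)\to1$.
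By dominated convergence, $K_n\to1$. Then \eqref{KY} gives
$\limsup Y_n\le\frac1{10}$, and $D_n(p)\to\frac1{10}$.

(iv) Let $p_n=4$ on $J'$ and $p_n=-4$ on $J''$, for every $J$ of generation
$n-1$. Then $Y_n=1$, so $D_n(p_n)<-\sigma_n$. The other inequalities follow
from (i).

(v) Consider the class of functionals that are limits of this kind. By the
Weierstrass theorem in $C^1$, it is stable under composition with smooth
functions of finitely many variables. It contains
$p\mapsto\int_J\gamma(p-y)$. To see this, approximate
$\xi\mapsto\gamma(\xi-y)$ in $C^1[-9,9]$ by a polynomial in $e^\xi$, and then
approximate $\mathbf 1_J$ in $L^1$ by a function of $C_c^\infty(E_0)$. So the
class contains $p\mapsto\rho_J(y)$. This functional depends continuously on
$y$ for $\|\cdot\|_\Bset$. Taking Riemann sums, we find that the class
contains $K(J)$ and $Y(J)$, hence $D_n$.
\end{proof}

\section{Exact Solutions from Liouville's Formula}

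We now make the wave equation evaluate the functionals $D_n$ without
disturbing the profile $p$. Exactness is essential: an error made for one
$D_n$, however small, could outweigh the forces attached to the later ones.

We shall use disjoint subintervals of $S_0$, called \emph{channels}. In the
step version, let $\omega=1$ on $[0,1]$. In the smooth version, let
$\omega\in C_c^\infty(0,1)$ be nonzero, symmetric about $\frac12$, and take
values in $[0,1]$. For a channel $G$, let $\omega_G$ be the affine copy of
$\omega$ on $G$, extended by zero. Put also $\omega_E=\psi_E$.

A \emph{block function} is a function $\omega_G(r)\omega_{G'}(s)F(u)$, where
$G\ne G'$ are channels or $E$, and $F$ is smooth and supported in $[-24,24]$.
We denote by $|\cdot|_n$ the supremum norm of the derivatives of order at most
$n$. They are taken with respect to $u$ in the step version, and with respect
to $(r,s,u)$ in the smooth version. Let
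$\varepsilon_0=\frac12\min\{1,\varepsilon,\varepsilon|\mu|\}$.

The channels will be numbered $G_i$, $i>1/\ell$. The first $1/\ell$ indices
are reserved for $E$, the intervals $R_j$, and the part of $S$ covered by no
channel. In this way the sets $G_i$, $i\ge1$, partition $\Tset$ up to a null
set.

\begin{prop}\label{prop}
There exist channels with $|G_i|\le2^{-i^2}$, and\\
\textup{--} $\Gamma=\sum\Gamma_n$, where $\Gamma_n$ is a finite sum of block
functions and $|\Gamma_n|_{n+1}\le2^{-n}\varepsilon_0$,\\
\textup{--} $h_0\in C^\infty(\Tset^2)$, vanishing outside $(E\cup S)^2$, with
$|h_0|\le1$,\\
\textup{--} disjoint rectangles $\Pi_n$, each a product of two distinct
channels, and numbers $\delta_n>0$,\\
\textup{--} a $C^1$ map $p\mapsto U[p]$ from $\{\|p\|_\infty<10\}$ to
$L^\infty(\Tset^2)$,\\
with the following properties.\\
\textup{(i)} $U[p]$ belongs to $D(A)$ and satisfies \eqref{ref}.\\
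\textup{(ii)} $\|U[p]\|_\infty\le2\|p\|_\infty+2$ and $\|U'[p]\|\le3$.\\
\textup{(iii)} On $\Pi_n$, $U[p]$ equals a constant $\delta_n\widetilde D_n(p)$,
and $\|\widetilde D_n-D_n\|_\Bset\le\tau_n/2$.
\end{prop}

\begin{proof}
Reserve disjoint subintervals of $S_0$, one for each $n$. We describe stage
$n$, and omit this index where no confusion can arise.

\smallskip
\emph{Step 1. Choice of the inputs.}
By Lemma~\ref{lem-test}(v), some polynomial in finitely many moments is within
$\tau_n/4$ of $D_n$. Write it as a linear combination of powers of linear
forms in these moments. For each moment $\int\phi e^{kp}$ that occurs, take two
pairs $(k,\alpha)$, namely
$$
\alpha=0\qquad\text{and}\qquad\alpha=k^{-1}\log(1+\nu\phi),
$$
where $\nu>0$ is small. List all these pairs as $(k_i,\alpha_i)$, and put
$$
\xi_i^-(r)=\int_0^r\psi_Ee^{k_i(p+\alpha_i)},\qquad
\xi_i^+(r)=\int_r^\ell\psi_Ee^{k_i(p+\alpha_i)},\qquad
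\xi_i=\xi_i^-(\ell).
$$
Each moment is $\nu^{-1}$ times the difference of two of the $\xi_i$. So the
polynomial takes the form
$$
P(\xi)=\sum_jc_jL_j(\xi)^{d_j},\qquad 0\le d_j\le d,\quad d\ge1,
$$
with linear forms $L_j$. The numbers of indices $i$ and $j$ do not depend on
$\nu$.

\smallskip
\emph{Step 2. The channels.}
In the reserved interval, take disjoint intervals $I$ and $H$, with $I$ to the
left of $H$. Cut each into an odd number of equal channels. These numbers need
only be large enough for the layout below, so they can be fixed first. We then
take $I$ and $H$ so short that the new channels satisfy the required bound on
their lengths.

A \emph{pulse} is a function $\omega_G-\omega_{G'}$, where $G'$ is the right
neighbour of $G$. Its primitive is nonnegative, vanishes outside the two
channels, and is even about their common endpoint.

To the left of the central channel of $I$, place one pulse for each $i$.
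Separate them from each other, and from the left end of $I$, by unused
channels. After them, and still to the left of the central channel, select one
more channel $G_*$. Extend the $i$-th pulse to a function $b_i$ that is odd
about the midpoint of $I$. Its primitive $B_i$ is even about this point and
vanishes outside the four channels of $b_i$.

To the left of the central channel of $H$, place one pulse $b_j^*$ for each
$j$, on disjoint pairs of channels. Let $B_j^*$ be its primitive. Let $\Pi_n$
be the product of the central channels of $I$ and $H$.

Choose $\psi_i\in C_c^\infty(I)$, equal to $1$ on the channels of $b_i$ and to
$0$ on those of the other $b_{i'}$. Put
$$
w_n(r,s)=\sum_i\big(\alpha_i(r)\psi_i(s)-\alpha_i(s)\psi_i(r)\big),
$$
where the $\alpha_i$ are extended by zero. Fix $\nu$ so small that
$\|w_n\|_{C^{n+2}}\le2^{-n}$.

\smallskip
\emph{Step 3. Writing and erasing the inputs.}
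Let $\Lambda_i(y)=-\frac2{k_i}\log(1-\frac{k_i}2y)$. Since
$(y\Lambda_i')'=e^{k_i\Lambda_i}$, we have Liouville's identity
$$
\partial_r\partial_s\,\Lambda_i\big(a(r)b(s)\big)
=a'(r)b'(s)\,e^{k_i\Lambda_i(a(r)b(s))}
$$
for Lipschitz functions $a,b$ whose product is small. For a small parameter
$\eta$, put $q_i=\Lambda_i(\eta\xi_iB_i)$ and
$$
W_i(r,s)=\left\{
\begin{array}{ll}
\Lambda_i\big(\eta\,\xi_i^-(r)B_i(s)\big),& r\in E,\\
q_i(s)-q_i(r),& \ell\le r\le s\le1,\\
-\Lambda_i\big(\eta\,\xi_i^+(s)B_i(r)\big),& s\in E,\\
0,& \ell\le s\le r\le1.
\end{array}\right.
$$
The first and third formulas both give $0$ on $E\times E$. The four formulas
match along their common edges, including the edge $s=1\equiv0$, where the
value is $-q_i(r)$. So $W_i$ is Lipschitz on $\Tset^2$ and vanishes on the
diagonal. Fact c) of Section~2 applies, and gives
\begin{equation}\label{AW}
\begin{split}
AW_i={}&\eta\,\psi_E(r)b_i(s)\,e^{k_i(p(r)+\alpha_i(r)+W_i)}\\
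&+\eta\,b_i(r)\psi_E(s)\,e^{-k_i(-p(s)-\alpha_i(s)+W_i)}.
\end{split}
\end{equation}
Thus a wave $q_i$ is created at the first crossing with the characteristics of
$E$, and is removed exactly at the second.

The sum $q=\sum_iq_i$ is supported in $I$ and even about the midpoint of $I$.
It depends smoothly on $(\eta,\xi)$, and
$q=\eta\sum_i\xi_iB_i+O(\eta^2)$. Here and in Step~4, the estimates are uniform
for $\xi$ in bounded sets.

\smallskip
\emph{Step 4. Evaluating the polynomial.}
Let $I^-$ and $H^-$ be the left halves of $I$ and $H$, with left ends $r_0$ and
$s_0$. On $I^-\times H^-$, define
\begin{align*}
\Xi(r,s,u)={}&-\eta\sum_{i,j}c_{ij}\,|b_i(r)|\,b_j^*(s)\,u\\
&+\omega_{G_*}(r)\sum_jc_j^*\,|b_j^*(s)|\,\eta^{2(d-d_j)+1}u^{d_j}.
\end{align*}
The constants are determined by
$$
\sum_ic_{ij}\,\xi_i\int_{I^-}|b_i|B_i=L_j(\xi),\qquad
c_j^*\int\omega_{G_*}\int|b_j^*|(B_j^*)^{d_j}=c_j .
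$$
This is possible because all these integrals are positive. Extend $\Xi$ to
$I\times H$ so that it is odd in $r$ and in $s$ about the two midpoints. Extend
it by zero elsewhere.

On $I^-\times H^-$, consider the equation
\begin{equation}\label{goursat}
Z(r,s)=\int_{r_0}^r\!\int_{s_0}^s\Xi\big(r',s',Z(r',s')-q(r')\big)\,ds'dr'.
\end{equation}
For small $|\eta|$, its right side is a contraction of the unit ball of
$C(I^-\times H^-)$, with Lipschitz constant $O(\eta)$. It sends $0$ to a
function of size $O(\eta^2)$. So there is a solution $Z=O(\eta^2)$, and by the
implicit function theorem it is smooth in $(\eta,\xi)$.

Extend $Z$ evenly in each variable to $I\times H$. The integrand in
\eqref{goursat} is then odd in each variable. So \eqref{goursat} holds on the
whole rectangle, and $Z$ vanishes on its four sides. Extend $Z$ by zero. By
fact c),
\begin{equation}\label{AZ}
AZ=\Xi(r,s,Z-q(r)).
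\end{equation}

We compute $Z$ on $\Pi_n$. Let $r_1$ be the left end of $G_*$. For $r\le r_1$,
only the first sum in $\Xi$ acts. On the pair of channels of $b_j^*$, this sum
is odd in $s$ about the middle of the pair. By uniqueness for linear Volterra
equations, $Z$ is even in $s$ about that point. So $Z(r,\cdot)$ takes the same
value at both ends of the pair. Starting from $s_0$, we conclude that
\begin{equation}\label{exact}
Z(r_1,s)=0\qquad\text{if $s\in H^-$ lies outside the channels of the $b_j^*$.}
\end{equation}
Moreover, \eqref{goursat} and the expansion of $q$ give
$$
Z(r_1,s)=\eta^2\sum_jL_j(\xi)B_j^*(s)+O(\eta^3).
$$
For $r\in I^-$ with $r\ge r_1$, we have $q(r)=0$, and only the second sum acts.
The function $\widehat Z=Z/\eta^2$ satisfies there
$$
\widehat Z(r,s)=\widehat Z(r_1,s)+\eta^{2d-1}\int_{r_1}^r\!\int_{s_0}^s
\omega_{G_*}\sum_jc_j^*|b_j^*|\,\widehat Z^{d_j}.
$$
Hence $\widehat Z=\sum_jL_j(\xi)B_j^*(s)+O(\eta)$. We insert this in the
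integral and use \eqref{exact}. It follows that $Z$ is constant on $\Pi_n$,
with
$$
Z|_{\Pi_n}=\eta^{2d+1}\big(P(\xi)+O(\eta)\big).
$$
The left side is smooth in $(\eta,\xi)$. By Taylor's formula,
$\eta^{-2d-1}Z|_{\Pi_n}$ therefore tends to $P$ in $C^1$ on bounded sets, as
$\eta\to0$.

\smallskip
\emph{Step 5. Assembling the stages.}
Put $\mathcal W_n[p]=\sum_iW_i+Z$ and
$$
\Gamma_n=\chi_*(u)\Big[\eta\sum_i\big(\psi_E(r)b_i(s)e^{k_iu}
+b_i(r)\psi_E(s)e^{-k_iu}\big)+\Xi(r,s,u)\Big].
$$
This is a finite sum of block functions. As $\eta\to0$, it tends to zero in
every norm $|\cdot|_k$. Likewise $\mathcal W_n[p]$ and its derivative in $p$
tend to zero, uniformly for $\|p\|_\infty<10$. Fix $\eta>0$ so small that
$|\Gamma_n|_{n+1}\le2^{-n}\varepsilon_0$, that $\mathcal W_n$ and its
derivative are bounded by $2^{-n}$, and that
$$
\widetilde D_n=\delta_n^{-1}Z|_{\Pi_n},\qquad \delta_n=\eta^{2d+1},
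$$
is within $\tau_n/2$ of $D_n$. Finally, extend $p$ by zero and set
$$
U[p]=p(r)-p(s)+\sum_n\big(w_n+\mathcal W_n[p]\big),\qquad
h_0=\sum_n\partial_r\partial_sw_n .
$$
Property (ii) is immediate.

The terms of stage $n$ vanish unless $r$ or $s$ lies in the interval $I$ of
that stage. So different stages do not interfere on the blocks where some
$\Gamma_n$ acts. Explicitly, $U[p]$ equals
$$
p(r)+\alpha_i(r)+W_i,\qquad -p(s)-\alpha_i(s)+W_i,\qquad Z-q(r),
$$
respectively where $\psi_E(r)b_i(s)\ne0$, where $b_i(r)\psi_E(s)\ne0$, and on
$I\times H$. The last expression gives (iii). On these sets $|U|\le12$, so
$\chi_*(U)=1$. By \eqref{AW} and \eqref{AZ}, $A\mathcal W_n=\Gamma_n(U)$. Since
$A$ is closed, we may sum over $n$ and obtain $AU=\Gamma(U)+h_0$.

On $E\times R$, all the terms of $U$ except $p(r)$ vanish. If $m(r,s)\ne0$,
then either $r\notin E\cup S_0$ and $s\in R$, or $r\in R$ and $s\in S$. In both
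cases $U(r,s)=0$. This proves (i).
\end{proof}

\section{Equations Without Solutions}

It remains to choose $\Theta$. Let $\Upsilon\colon\Rset\to[0,1]$ be smooth,
equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. If
$\Pi_n=G\times G'$, let $\varpi_n=\omega_G(r)\omega_{G'}(s)$. Put
$$
\Theta=\sum_n\Theta_n,\qquad
\Theta_n=a_n\,\varpi_n(r,s)\,
\Upsilon\Big(\frac u{\delta_n\sigma_n}\Big)\chi_*(u).
$$
Set $\lambda_n=\frac12\tau_n\min\{\delta_n,\delta_{n+1}\}$. We choose the
numbers $a_n>0$ successively, decreasing to zero so fast that
$|\Theta_n|_{n+1}\le2^{-n}\varepsilon_0$ and
\begin{gather}
4C_0a_n\le\min\{\delta_n\sigma_n,\ \delta_{n+1}\sigma_{n+1}\},\label{a1}\\
a_{n+2}\le\min\{1,\lambda_n/6\}\;a_{n+1}\int\varpi_{n+1},\label{a2}\\
6C_0^2a_n<|\mu|\lambda_n.\label{a3}
\end{gather}
Then \eqref{hyp} holds. The following statement contains both of our main
results.

\begin{thm}\label{thm-model}
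With these choices, in either version, $(\mathcal M)$ has no weak solution.
On the other hand, there are $U_n\in D(A)$, with $|U_n|\le10$, that satisfy
$(\mathcal M)$ up to an error tending to zero in $L^\infty$.
\end{thm}

\begin{proof}
Suppose that $u$ is a weak solution. By fact b), it is bounded and lies in
$D(A)$. Let $p\in\Bset$ be given by Lemma~\ref{lem-est}. Put $U=U[p]$, and
define $z$, $e$, $e_0$ as in \eqref{z}. Recall that $\chi_*(u)=1$, that
$\|z\|_q\le C_0\|e\|_q$ for $q=2,\infty$, and that
$|\widetilde D_n(p)-D_n(p)|\le\sigma_n/4$.

If $e=0$, then $u=U$. By Lemma~\ref{lem-test}(iii),
$u\ge\frac34\delta_n\sigma_n$ on $\Pi_n$ for large $n$. Then $e=a_n\varpi_n$
there, a contradiction.

So there is a first $n$ such that $e$ is not almost everywhere zero on
$\Pi_n$. We have $\|e\|_\infty\le a_n$, hence $\|z\|_\infty\le C_0a_n$. Since
$u>0$ on a subset of $\Pi_n$ of positive measure, \eqref{a1} gives
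$\widetilde D_n(p)\ge-\sigma_n/4$. Thus $D_n(p)\ge-\sigma_n$.

By Lemma~\ref{lem-test}(i), $D_{n+1}(p)\ge\sigma_{n+1}$. Using \eqref{a1}
again, we get $u\ge\frac12\delta_{n+1}\sigma_{n+1}$ on $\Pi_{n+1}$. So
$e=a_{n+1}\varpi_{n+1}$ there, and
$$
Q:=\int_{\Pi_n\cup\Pi_{n+1}}e\ \ge\ a_{n+1}\int\varpi_{n+1}>0 .
$$
The integral of $e$ over the remaining rectangles is at most $a_{n+2}$. By
\eqref{a2},
\begin{equation}\label{square}
\|z\|_2^2\le C_0^2\|e\|_\infty\|e\|_1\le2C_0^2a_nQ .
\end{equation}

Let $X$ be the admissible function of Lemma~\ref{lem-test}(ii), and put
$\dot U=U'[p]X$. We differentiate \eqref{ref} in the direction $X$. As $A$ is
closed, $\dot U\in D(A)$ and
$$
A\dot U=\Gamma_u(U)\dot U,\qquad m\dot U=0,\qquad
\dot U=X(r)\text{ on }E\times R,\qquad |\dot U|\le3 .
$$
Multiply \eqref{z} by $\dot U$ and integrate. Since $A$ is symmetric,
$$
\mu\int(e_0+e)\dot U=-\int\big(\Gamma(u)-\Gamma(U)-\Gamma_u(U)z\big)\dot U .
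$$
By \eqref{hyp} and \eqref{square}, it follows that
\begin{equation}\label{upper}
\Big|\int(e_0+e)\dot U\Big|\le\frac3{2|\mu|}\|z\|_2^2
\le\frac{3C_0^2a_n}{|\mu|}\,Q .
\end{equation}

We now bound the same integral from the other side. As $X$ vanishes outside
$E_0$, we have $e_0\dot U=\psi_R(s)\beta(u)X(r)$ on $E\times R$. Where this is
not zero, $|u|>7$. By Lemma~\ref{lem-est}(i), $p(r)$ then has the sign of $u$,
and $|p(r)|>6$. Since $X$ is admissible, $e_0\dot U\le0$.

By Proposition~\ref{prop}(iii) and the choice of $X$, we have
$\dot U\le-\lambda_n$ on $\Pi_n\cup\Pi_{n+1}$. Therefore, by \eqref{a2},
$$
-\int(e_0+e)\dot U\ \ge\ \lambda_nQ-3a_{n+2}\ \ge\ \tfrac12\lambda_nQ .
$$
Together with \eqref{upper}, this contradicts \eqref{a3}.

For the last assertion, take $U_n=U[p_n]$, with $p_n$ as in
Lemma~\ref{lem-test}(iv). Then $|U_n|\le10$. By \eqref{f0} and \eqref{ref},
$f_0(U_n)=0$. For $j\le n$ we have $U_n<0$ on $\Pi_j$, so $\Theta_j(U_n)=0$.
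The error in $(\mathcal M)$ is thus at most $|\mu|a_{n+1}$.
\end{proof}

Write $f=\mu f_0+\Gamma+\mu\Theta$. In both versions, our choices give
\begin{equation}\label{f}
f=\mu u\ \text{ for }|u|\ge24,\qquad f_u/\mu\ge-\varepsilon,\qquad
|f-\mu u|_k<\infty\ \text{ for all }k .
\end{equation}
We can now remove the dependence of $f$ on $(r,s)$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take the step version. On each product $G_i\times G_j$, the function $f$
depends only on $u$:
$$
f(r,s,u)=\mu u+F_{ij}(u).
$$
By \eqref{f}, the $F_{ij}$ are supported in $[-24,24]$, and they are bounded in
every $C^k$, uniformly in $i$ and $j$. On the diagonal blocks $G_i\times G_i$,
the functions $\kappa$, $\Gamma$ and $\Theta$ vanish. So all the $F_{ii}$ are
equal to the same function $F_0=\mu(\beta_*(u)-u)$.

The integers $2^i-2^j$, $i\ne j$, are nonzero and distinct. For a large number
$M$, define
\begin{gather*}
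g(u)=\mu u+F_0(u)+\sum_{i\ne j}F_{ij}\big(u-M(2^i-2^j)\big),\\
v=M(2^i-2^j)\ \text{ on }G_i\times G_j,\qquad h=h_0-\mu v .
\end{gather*}
If $M>48$, the terms of $g(u)-\mu u$ have disjoint supports. So $g$ is smooth,
its derivatives are bounded, and $g'/\mu\ge-\varepsilon$. Moreover
$g(u)-\mu u$ is bounded independently of $M$.

The function $v$ has the form $\zeta(r)-\zeta(s)$, with $\zeta=M2^i$ on $G_i$.
Since $|G_i|\le2^{-i^2}$ for large $i$, it lies in every $L^q$, $q<\infty$.
Hence so does $h$, and $Av=0$.

Suppose that $\widetilde u\in L^1$ is a weak solution of
$A\widetilde u=g(\widetilde u)+h$. Then $u=\widetilde u-v$ satisfies
$$
(A-\mu)u=g(\widetilde u)-\mu\widetilde u+h_0 .
$$
By fact b), $|u|\le C_1$, where $C_1$ depends neither on $M$ nor on the
solution. We may assume $C_1\ge10$, and we fix $M>C_1+48$. Then, for every
real $y$ with $|y|\le C_1$,
\begin{equation}\label{same}
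g(y+v(r,s))+h(r,s)=f(r,s,y)+h_0(r,s).
\end{equation}
So $u$ solves $(\mathcal M)$, which contradicts Theorem~\ref{thm-model}. This
proves (iii).

By \eqref{same}, the functions $U_n+v$ solve the equation with forcing terms
$h_n$ such that $\|h_n-h\|_\infty\to0$. This proves (iv).

Finally, replace $g(u)$ and $h$ by $\lambda g(u/\lambda)$ and $\lambda h$, with
$\lambda>0$ small. Solutions are multiplied by $\lambda$, properties
(ii)--(iv) are preserved, and (i) holds.
\end{proof}

\begin{rk}
Consider the action of $(\mathcal P)$ on the form domain of $\Box$,
$$
\Phi(u)=\tfrac12(\Box u,u)-\int_\Omega\Big(\int_0^ug(y)\,dy+hu\Big).
$$
For the data of Theorem~\ref{thm1}, it is a nondegenerate quadratic form plus a
Lipschitz functional, so it has the usual saddle geometry. If $\mu>0$, it
becomes concave along $V$ after subtracting
$\frac12\varepsilon\mu\|u\|_2^2$. The approximate solutions constructed above
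form a bounded Palais--Smale sequence. Yet $\Phi$ has no critical point, at
any level.
\end{rk}

The smooth version of the construction gives the following complement.

\begin{thm}\label{thm-smooth}
Let $\mu\in\Rset\setminus\sigma(\Box)$ and $\varepsilon>0$. There exist
$f\in C^\infty(\overline\Omega\times\Rset)$ and
$h\in C^\infty(\overline\Omega)$ such that
$$
f(x,t,u)=\mu u\ \text{ for }|u|\ge\varepsilon,\qquad f_u/\mu\ge-\varepsilon,
$$
and the equation $\Box u=f(x,t,u)+h(x,t)$, with the boundary and periodicity
conditions of $(\mathcal P)$, has no weak solution in $L^1(\Omega)$.
\end{thm}

\begin{proof}
In the smooth version, $f$ and $h_0$ are smooth on $\Tset^2\times\Rset$ and on
$\Tset^2$, and \eqref{f} holds. They are therefore smooth up to the boundary in
the variables $(x,t)$. Apply Theorem~\ref{thm-model}, and replace $f(r,s,u)$
and $h_0$ by $\lambda f(r,s,u/\lambda)$ and $\lambda h_0$, with
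$\lambda=\varepsilon/24$.
\end{proof}

The proof of Theorem~\ref{thm1} uses infinitely many disjoint portions of the
graph of $g$, and this is why $h$ is unbounded. Whether a smooth nonresonant
$g(u)$ can fail to give a solution for a bounded forcing term is not decided
here.

\end{document}
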